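# HOW ACCURATE MUST A FITTED SCORE BE? THE EXACT THRESHOLD FOR WITHIN-TOP SAFETY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The within-top correlation $W_T$ measures how well a score orders the candidates with the best realised outcomes. Under additive log-concave noise independent of the features, the Bayes score has $W_T=w\ge0$. The existing certificate extends this guarantee to a fitted score whose rank alignment $r\ge0$ with the Bayes score satisfies $r^2+w^2\ge1$. We determine how far that certificate can be improved in this model. The weaker condition $r^2+w\ge1$ suffices, so the tolerated misalignment is linear in $w$ instead of quadratic. For scores without ties we find the exact threshold $r_\star(w)$, a curve made of infinitely many algebraic arcs. It is the same for every top fraction and every log-concave noise law. Below it, we construct reversing scores that are exactly calibrated and have $R^2$ and precision arbitrarily close to one. We also remove the margin requirement from the approximation-error certificate. If, within the top group, the score is within $\Delta$ of a signal whose density is at most $L$, and $L\Delta\le1/4$, then $W_T\ge(1-4L\Delta)w$. Both constants are optimal.

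## 1 INTRODUCTION

Screening pipelines rank candidates with fitted models, so a guarantee for the ideal score is useful only if it survives estimation error. Anonymous (2027) introduced $W_T$, the Spearman correlation between score and outcome within the true top group. That paper proves that independent additive log-concave noise rules out reversal ($W_T<0$) for the Bayes score $G=E[Y\mid X]$.

For a fitted score $F$, it uses a Gram bound. With $w=W_T(G)$, and $r$ the Spearman correlation of $F$ and $G$ within the top group,

$$W_T(F)\ \ge\ rw-\sqrt{(1-r^2)(1-w^2)}. \tag{1}$$

This bound is most demanding when the signal is weak. The same paper reports a Gaussian control experiment with $w=0.0135$. There, (1) certifies a fitted score only if $r>0.9999$.

Some alignment is certainly needed. Suppose the top group consists of two equal clusters. The signal gap between the clusters is much larger than the noise, and the gaps within each cluster are much smaller. In the limit, $w=3/4$. A score that ranks each cluster perfectly but cannot tell the clusters apart has $r=1/2$ and $W_T(F)=0$. Bound (1) asks for $r\ge0.661\ldots$, which leaves a gap. We show that this example is the worst case, and we find the worst case at every other margin. Our contributions are:

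- **A certificate linear in the margin.** For $r\ge0$, the condition $r^2+w\ge1$ ensures non-reversal under log-concave noise independent of the features. It allows ties, and it allows non-decreasing noise scale when the noise is symmetric (Theorem 1).
- **The exact threshold.** For constant scale and scores without ties, the bounds $r\ge r_0$ and $w\ge w_0\in(0,1)$ ensure non-reversal if and only if $r_0\ge r_\star(w_0)$ (Theorems 2 and 3).
- **An optimal certificate without a margin.** For constant scale, the error condition $L\Delta\le1/4$ ensures non-reversal however small $w$ is. No larger constant does (Theorem 4).

## 2 Related Work

**Transfer of correlation.** The closest results are Theorem 3 and Corollary 4 of Anonymous (2027). The condition $r^2+w^2\ge1$ is the classical criterion for transitivity of positive correlation (Langford et al., 2001). Using ranks does not improve it, because every $3\times3$ correlation matrix is a Spearman matrix (see Devroye and Letac, 2015). An improvement must use the noise model.

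**Stochastic monotonicity.** Siburg and Strothmann (2021) show that a copula $C$ is stochastically increasing exactly when its Markov products satisfy $D*C\le C$ for all copulas $D$. Taking $D=C^\top$ gives our Lemma 1 in the stochastically ordered case without ties. Our proof needs only pairwise precedence. It adapts the fact that transitive tournaments maximise score variance (Kendall and Babington Smith, 1940). This second-moment argument reaches the exact threshold at only countably many margins.

**Exact regions for rank correlations.** Sharp comparisons between two coefficients of one bivariate law include Schreyer et al. (2017), Ansari and Rockel (2026) and Rockel (2026). We compare one coefficient across the three pairs of a Markov chain. Equal blocks with one shorter remainder also describe the Kendall–Spearman boundary of Schreyer et al., for a different functional. Our reduction to blocks is a finite form of the extreme-point theorem of Kleiner et al. (2021), and Rockel (2026) uses a similar grid argument.

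## 3 Problem Formulation

### 3.1 Selected law and assumptions

Let $Y$ be integrable and atomless, $G=E[Y\mid X]$ and $F=f(X)$. For $q\in(0,1)$, let $\mathcal T=\{Y\ge c_q\}$ have probability $q$. The *selected law* is $P(\cdot\mid\mathcal T)$. Spearman correlations use midranks, and $F$ and $G$ are assumed non-constant on $\mathcal T$. Write

$$r=\rho_S(F,G\mid\mathcal T),\qquad w=\rho_S(G,Y\mid\mathcal T),\qquad W_T(F)=\rho_S(F,Y\mid\mathcal T).$$

We call $r$ the alignment and $w$ the margin. A score *has no ties* if its selected law is atomless.

Let $Y_g,Y_h$ be independent selected outcomes at signal levels $g,h$, and put $K(g,h)=P(Y_g>Y_h)+\frac12P(Y_g=Y_h)$. We use three conditions on the selected law.

- **(CI) Conditional independence.** $F$ and $Y$ are independent given $G$.
- **(SO) Selected ordering.** $Y_g$ stochastically dominates $Y_h$ for almost every pair $g>h$.
- **(PP) Pairwise precedence.** $K(g,h)\ge1/2$ for almost every pair $g>h$.

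Condition (SO) implies (PP).

**Interpretation.** Suppose $Y=G+s(G)\varepsilon$, where $s>0$, $\varepsilon\perp X$ and $E\varepsilon=0$. The law of $Y$ given $X$ depends only on $G$, and so does its restriction to $[c_q,\infty)$. Hence (CI) holds for *every* fixed score $f(X)$.

Anonymous (2027, Corollary 1) proves (SO) when $s$ is constant and $\varepsilon$ has a log-concave density. The proof of Theorem 2 there gives (PP) when $s$ is non-decreasing and the density is symmetric and log-concave. In these two models the stated conditions therefore hold automatically.

### 3.2 The threshold curve

**Definition 1 (Threshold curve).** *Set $r_\star(1)=0$. For integers $n\ge1$ and $0\le y\le1/(n+1)$, set*

$$r_\star\!\left(1-\frac{(1-y)^3}{n^2}-y^3\right)=\frac{2-3y+(n+1)^2y^3}{2n}. \tag{2}$$

This defines a continuous, strictly decreasing function on $[0,1]$ (Appendix B.1). Its first arc is

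$$r_\star(w)=\frac54-w-\frac14\left(1-\frac{4w}{3}\right)^{3/2},\qquad 0\le w\le\frac34 .$$

Appendix B.1 also shows that

$$0\le\sqrt{1-w}-r_\star(w)<0.01. \tag{3}$$

The difference vanishes exactly at the points $w=1-1/n^2$ and at $w=1$.

## 4 When and Why Safety Transfers

### 4.1 A linear margin: what does the noise model add?

**Theorem 1 (Linear-Margin Certificate).** *Assume (CI) and (PP), with ties allowed in $F$ and $G$. Then*

$$|W_T(F)-rw|\le\sqrt{(1-r^2)\,w(1-w)}.$$

*In particular, $r\ge0$ and $r^2+w\ge1$ imply $W_T(F)\ge0$. Proof: Appendix A.*

*Intuition:* The Gram bound lets the fitting error oppose the whole outcome rank. Under (CI), it can oppose only the part predictable from $G$. Pairwise precedence limits that part to a fraction $w$ of the rank variance.

### 4.2 The exact threshold: how much alignment is needed?

**Theorem 2 (Exact Transfer Bound).** *Assume (CI) and (SO), and suppose $F$ and $G$ have no ties. Then*

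$$|W_T(F)-r|\le r_\star(w).$$

*In particular, $r\ge r_\star(w)$ implies $W_T(F)\ge0$. Proof: Appendix B.*

*Intuition:* The extreme cases divide the top group into clusters. Outcomes reveal the order of the clusters and nothing about the order within them. The most misleading score reports only a candidate's offset from its cluster centre. At a given margin, the worst division has $n$ equal clusters and one smaller cluster, which gives (2).

**Theorem 3 (Matching Construction).** *Fix $q\in(0,1)$ and any mean-zero noise law with a log-concave density. Let $w_0\in(0,1)$, $r_0<r_\star(w_0)$ and $\eta>0$. There is a model $Y=G+\varepsilon$ with this noise law and $\varepsilon\perp X$, and a score $F=f(X)$, such that $F$ and $G$ are bounded and have no ties, and*

$$w>w_0,\qquad r>r_0,\qquad W_T(F)<0 .$$

*The same score satisfies:*

1. *exact calibration, $E[Y\mid F]=F$;*
2. *$R^2=1-E(Y-F)^2/\operatorname{Var}Y>1-\eta$;*
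3. *its predicted top $q$-fraction has precision above $1-\eta$ for $\mathcal T$;*
4. *its overall Spearman correlation with $Y$ exceeds $1-q^3-\eta$.*

*Proof: Appendix C.*

Theorems 2 and 3 together give the necessary and sufficient condition $r_0\ge r_\star(w_0)$. Knowing that the noise is standard Gaussian does not lower the threshold. Neither does requiring calibration, or any fixed level of $R^2$ or precision below one.

**Table 1:** Alignment required to certify $W_T(F)\ge0$, rounded to four decimals.

| Margin $w$ | Gram bound: $\sqrt{1-w^2}$ | Theorem 1: $\sqrt{1-w}$ | Exact: $r_\star(w)$ |
|---|---|---|---|
| 0.0135 | 0.9999 | 0.9932 | 0.9932 |
| 0.10 | 0.9950 | 0.9487 | 0.9483 |
| 0.25 | 0.9682 | 0.8660 | 0.8639 |
| 0.50 | 0.8660 | 0.7071 | 0.7019 |
| 0.75 | 0.6614 | 0.5000 | 0.5000 |

As $w\to0$, the exact tolerance for $1-r$ is asymptotic to $w/2$, against $w^2/2$ for the Gram bound. In the first row it is about 74 times larger.

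### 4.3 Scope: is conditional independence needed?

If the features reveal the size of the noise, the Gram tolerance is optimal to leading order.

**Proposition 1 (Quadratic tolerance without (CI)).** *Fix $q<1/2$ and $\kappa>1$. There are models $Y=G+\varepsilon$ satisfying (SO), with logistic $\varepsilon\perp G$ and $E[\varepsilon\mid X]=0$, and scores $F=f(X)$, along which*

$$0<w\to0,\qquad 1-r\sim\kappa^2w^2/2,\qquad W_T(F)<0 .$$

*Proof: Appendix E.1.*

The linear tolerance is thus a consequence of independence from all the features. Independence from the signal alone protects $G$ but does not give it.

## 5 When Is No Margin Needed?

Corollary 4 of Anonymous (2027) assumes that, for some strictly increasing $\chi$,

$$|\chi(F)-G|\le\Delta\ \text{ a.s. on }\mathcal T,\qquad G\text{ has a selected density bounded by }L. \tag{4}$$

It certifies non-reversal when $24L^2\Delta^2\le1-\sqrt{1-w^2}$. This allows $L\Delta\approx0.002$ at $w=0.0135$, and never more than $1/\sqrt{24}\approx0.204$.

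**Theorem 4 (Margin-Free Certificate).** *Assume (CI), (SO) and (4), with ties allowed in $F$. If $L\Delta\le1/4$, then*

$$W_T(F)\ge(1-4L\Delta)\,w\ge0 .$$

*Conversely, fix $q\in(0,1)$ and $\theta\in(0,1/2)$. There are additive models with log-concave noise independent of $X$, and scores satisfying (4) with $L\Delta=\theta$, along which $w>0$ and $W_T(F)/w\to1-4\theta$. Hence neither the factor $4$ nor the threshold $1/4$ can be improved. Proof: Appendix D.*

*Intuition:* Under (SO), the expected outcome rank is a positive combination of steps in the signal rank. A bounded error inverts at most a fraction $2L\Delta$ of the pairs across any one step. Each step therefore keeps a fixed share of its contribution.

Unlike Theorem 1, this result does not extend to (PP).

**Proposition 2 (Varying scale needs a margin).** *For every $q\in(0,1)$ and $\theta>0$, there is a model with symmetric log-concave noise independent of $X$ and non-decreasing scale, and a score satisfying (4), with $L\Delta\le\theta$ and $W_T(F)<0$. Proof: Appendix E.2.*

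## 6 Discussion

**Relationship to broader principles.** The proof of Theorem 2 uses only the selected law. It therefore applies to any Markov chain $F\to G\to Y$ with atomless marginals and $Y$ stochastically increasing in $G$:

$$|\rho_S(F,Y)-\rho_S(F,G)|\le r_\star\big(\rho_S(G,Y)\big).$$

Equality is attained at every value of $\rho_S(G,Y)\in(0,1)$ (Appendix C, Step 1). This settles when positive Spearman correlation is transitive along such chains.

**Implications for practice.** Alignment is an average, so it can hide large errors on the few candidates that carry the signal. An alignment certificate therefore needs a margin. Under (CI) and (SO), a uniform error bound does not. Theorem 3 also shows that calibration gives no further protection, even though a calibrated score is itself the Bayes score for a reduced feature set.

**Limitations and future work.** These are population results, and $r$, $w$, $L$ and $\Delta$ all involve the unobserved signal. The extremal signals are strongly clustered, so regularity assumptions on $G$ could lower the threshold. With ties, or with (PP) in place of (SO), we locate the optimal alignment threshold only within $[r_\star(w),\sqrt{1-w}]$. By (3), this interval is shorter than $0.01$. Theorem 4 is optimal uniformly over margins and noise laws, and we do not claim optimality for each separately.

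## 7 Conclusion

Under additive log-concave noise independent of the features, and without ties, an alignment bound guarantees within-top safety exactly when it reaches $r_\star(w)$. A uniform error bound guarantees safety at all margins exactly up to $L\Delta=1/4$. Explicit reversing scores show that neither certificate can be relaxed in this model class.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. It reports no experiments. Table 1 evaluates the displayed formulas, and all proofs are in Appendices A–E.

## A Rank Identities and the Linear-Margin Certificate

### A.1 Notation

Unless stated otherwise, expectations use the selected law, and primes denote an independent copy of all variables. Put $\langle A,H\rangle=12E[AH]$ and $\|A\|^2=\langle A,A\rangle$. The centred midrank of $A$ is

$$U_A=\tfrac12E[\operatorname{sgn}(A-A')\mid A].$$

The usual tie correction is $\|U_A\|^2=1-\sum_aP(A=a)^3$. Equivalently, it is one minus the probability that three independent copies coincide.

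For bounded $H$, exchanging the two copies gives

$$\langle U_A,H\rangle=3E[\operatorname{sgn}(A-A')(H-H')]. \tag{5}$$

Define the seminorm $\Gamma(H)=3E|H-H'|$. Then (5) yields the standard Gini covariance bound (Schechtman and Yitzhaki, 1987):

$$|\langle U_A,H\rangle|\le\Gamma(H)=\langle U_H,H\rangle. \tag{6}$$

Write $V=U_Y$, which is uniform on $[-\frac12,\frac12]$, and $B=E[V\mid G]$. Then

$$w=\frac{\langle U_G,B\rangle}{\|U_G\|},\qquad W_T(F)=\frac{\langle U_F,B\rangle}{\|U_F\|}, \tag{7}$$

where the second identity uses (CI).

### A.2 The predictable part of the outcome rank

**Lemma 1.** *Under (PP), $\|B\|^2\le\langle U_G,B\rangle\le w$.*

*Proof.* We have $B=E[K(G,G')-\frac12\mid G]$. Hence $H:=2B-U_G=E[k(G,G')\mid G]$, where

$$k(g,h)=2K(g,h)-1-\tfrac12\operatorname{sgn}(g-h).$$

The kernel $k$ is antisymmetric, and (PP) gives $|k|\le\frac12$ almost everywhere. Therefore

$$\|H\|^2=6E[(H-H')k(G,G')]\le\Gamma(H)=\langle U_H,H\rangle\le\|U_H\|\,\|H\|.$$

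Since $H$ is a function of $G$, the tie correction gives $\|U_H\|\le\|U_G\|$. Thus $\|2B-U_G\|^2\le\|U_G\|^2$, which expands to the first inequality. In particular $w\ge0$, so $\langle U_G,B\rangle=w\|U_G\|\le w$. ∎

*Proof of Theorem 1.* Decompose $U_F/\|U_F\|$ and $B$ along the unit vector $U_G/\|U_G\|$. Their coefficients are $r$ and $w$. Their orthogonal parts have squared norms $1-r^2$ and $\|B\|^2-w^2\le w-w^2$. Cauchy–Schwarz and (7) give the bound. The certificate follows from

$$r^2w^2-(1-r^2)w(1-w)=w(r^2+w-1).\qquad∎$$

## B The Exact Threshold: Complete Proof

Let $u$ be uniform on $[0,1]$ and put $e(u)=u-\frac12$.

### B.1 Block profiles and the threshold curve

Let $\ell$ be a finite partition of $[0,1]$ into intervals of lengths $\ell_i$. Its *block profile* $b_\ell$ equals the average of $e$ on each interval. Put $D_\ell=e-b_\ell$. On block $i$, this variable is uniform on $[-\ell_i/2,\ell_i/2]$.

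Let $J_\ell$ be the quantile function of $2|D_\ell|$. It is the inverse of $t\mapsto\sum_i\min(t,\ell_i)$ on $[0,\max_i\ell_i]$. Hence $J_\ell$ is convex and piecewise linear, $J_\ell(0)=0$, and **each of its slopes is the reciprocal of a positive integer**. Moreover,

$$S_\ell:=\langle e,D_\ell\rangle=\|D_\ell\|^2=\sum_i\ell_i^3=3\int_0^1J_\ell(m)^2\,dm,\qquad \Gamma_\ell:=\Gamma(D_\ell)=3\int_0^1mJ_\ell(m)\,dm. \tag{8}$$

For the last identity, symmetry of $D_\ell$ gives $E|D_\ell-D_\ell'|=E\max(|D_\ell|,|D_\ell'|)$, and the maximum of two independent uniforms has density $2m$.

Let $\ell(n,y)$ have $n$ blocks of length $x=(1-y)/n$ and one of length $y\in[0,1/(n+1)]$, so that $y\le x$. With $a=(n+1)y$,

$$J_{\ell(n,y)}(m)=\max\Big\{\frac m{n+1},\frac{m-y}n\Big\}=\frac mn-\frac{\min(m,a)}{n(n+1)}. \tag{9}$$

Since $3\int_0^1m\min(m,a)\,dm=(3a-a^3)/2$, the quantities in (8) are

$$S_n(y)=\frac{(1-y)^3}{n^2}+y^3,\qquad \Gamma_n(y)=\frac{2-3y+(n+1)^2y^3}{2n}.$$

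Definition 1 thus says that $r_\star(1-S_n(y))=\Gamma_n(y)$. Differentiation gives

$$S_n'(y)=-3(x^2-y^2),\qquad \Gamma_n'(y)=\mu_n(y)S_n'(y),\qquad \mu_n(y)=\frac n2+\frac y{x+y}. \tag{10}$$

The function $\mu_n$ increases strictly from $n/2$ to $(n+1)/2$. Both $S_n$ and $\Gamma_n$ decrease strictly, and the pair runs from $(n^{-2},n^{-1})$ to $((n+1)^{-2},(n+1)^{-1})$. Consecutive arcs join, so $r_\star$ is well defined, continuous and strictly decreasing.

To prove (3), note that $3\int J^2-(3\int mJ)^2$ is unchanged when a multiple of $m$ is added to $J$. By (9),

$$S_n-\Gamma_n^2=\frac{3a^2-2a^3-(3a-a^3)^2/4}{n^2(n+1)^2}=\frac{a^2(1-a)^3(3+a)}{4n^2(n+1)^2}.$$

This is nonnegative and vanishes only at the ends of the arc. Using $a^2(1-a)^3\le108/3125$ and $\sqrt{S_n}+\Gamma_n\ge2/(n+1)$, we obtain $\sqrt{S_n}-\Gamma_n\le27/3125<0.01$.

### B.2 The worst partition

**Lemma 2.** *Fix $n\ge1$ and $0<y_0<1/(n+1)$, and put $\mu=\mu_n(y_0)$. Every finite partition $\ell$ satisfies*

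$$\Gamma_\ell-\mu S_\ell\le\Gamma_n(y_0)-\mu S_n(y_0).$$

*Proof.* **Step 1: complete the square.** Put $\sigma=1/(2\mu)$, so that $1/(n+1)<\sigma<1/n$. Let $\phi(m)=J_\ell(m)-\sigma m$. By (8),

$$\Gamma_\ell-\mu S_\ell=\mu\Big(\sigma^2-3\int_0^1\phi^2\Big). \tag{11}$$

**Step 2: reduce to two slopes.** Set $\alpha=\sigma-1/(n+1)>0$ and $\beta=1/n-\sigma>0$. The function $\phi$ is convex, with $\phi(0)=0$. No reciprocal of an integer lies strictly between $1/(n+1)$ and $1/n$. Each slope of $\phi$ is therefore at most $-\alpha$ or at least $\beta$.

Let $m_1$ minimise $\phi$ on $[0,1]$, and let $m_0=\max\{m\in[0,1]:\phi(m)\le0\}$. Then $m_1\le m_0$. Define

$$\phi_0(m)=\max\{-\alpha m,\ \beta(m-m_0)\}.$$

We compare $\phi$ and $\phi_0$ on three intervals.

- On $[0,m_1]$, the slopes are at most $-\alpha$, so $\phi(m)\le-\alpha m\le\phi_0(m)\le0$.
- On $[m_1,m_0]$, the slopes are at least $\beta$ and $\phi(m_0)\le0$. So $\phi(m)\le\beta(m-m_0)\le\phi_0(m)\le0$.
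- If $m_0<1$, then $\phi(m_0)=0$. On $[m_0,1]$ this gives $\phi(m)\ge\beta(m-m_0)=\phi_0(m)\ge0$.

Thus $|\phi_0|\le|\phi|$ everywhere. By (9), $\phi_0(m)+\sigma m=J_{\ell(n,y)}(m)$ for $y=n\beta m_0\in[0,1/(n+1)]$. Applying (11) to both partitions gives

$$\Gamma_\ell-\mu S_\ell\le\Gamma_n(y)-\mu S_n(y).$$

**Step 3: optimise along the arc.** By (10), the right-hand side has derivative $S_n'(y)\{\mu_n(y)-\mu_n(y_0)\}$ in $y$. In the interior of the arc, this is positive for $y<y_0$ and negative for $y>y_0$. The maximum is at $y_0$. ∎

### B.3 Reduction to block profiles

Put $\psi(t)=\int_0^te=(t^2-t)/2$.

**Lemma 3** (cf. Kleiner et al., 2021)**.** *Let $b$ be bounded and non-decreasing, with $\int_0^tb\ge\psi(t)$ for all $t$ and $\int_0^1b=0$. Then $b$ is an $L^1$ limit of convex combinations of block profiles.*

*Proof.* Fix $N\ge2$. Consider sequences with $I_0=I_N=0$ such that, for $1\le k<N$,

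$$I_k\le\tfrac12(I_{k-1}+I_{k+1}),\qquad I_k\ge\psi(k/N).$$

They satisfy $\psi(k/N)\le I_k\le0$, so they form a bounded polytope in $\mathbb R^{N-1}$. It contains the sequence $I_k=\int_0^{k/N}b$.

The two constraints at an index $k$ cannot both be tight. Indeed, equality in the first and strict convexity of $\psi$ give $I_k>\psi(k/N)$. A vertex has at least $N-1$ tight constraints, so it has exactly one at each index. It therefore interpolates $\psi$ linearly between a subset of the grid points. The slopes of such an interpolant form a block profile.

Taking slopes, the function obtained by averaging $b$ over each grid cell is a convex combination of block profiles. These averages converge to $b$ in $L^1$ as $N\to\infty$. ∎

### B.4 Proof of Theorem 2

Since $G$ has no ties, $u=U_G+\frac12$ is uniform and determines $G$ almost surely. Write $B=b(u)$. By (SO), $b$ has a non-decreasing version.

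The integral of $V$ over an event of probability $t$ is smallest when the event contains the lowest values of $V$. Hence

$$\int_0^tb=E[V\mathbf 1\{u\le t\}]\ge\psi(t),$$

with equality at $t=1$. So Lemma 3 applies to $b$. By (7),

$$r-W_T(F)=\langle U_F,e-b\rangle,\qquad \langle e,e-b\rangle=1-w.$$

Suppose first that $w=1$ or $w=1-1/n^2$ for some $n$. Lemma 1 gives $\|e-b\|^2=1-2w+\|b\|^2\le1-w=r_\star(w)^2$. Cauchy–Schwarz then proves the claim.

Otherwise $1-w=S_n(y_0)$ for some $n$ and some $0<y_0<1/(n+1)$. Put $\mu=\mu_n(y_0)$. The functional

$$\Lambda(v)=\Gamma(e-v)-\mu\langle e,e-v\rangle$$

is convex and continuous on $L^1$. By Lemma 2, it is at most $r_\star(w)-\mu(1-w)$ on every block profile. By Lemma 3, the same bound holds at $b$. Cancelling $\mu(1-w)$ gives $\Gamma(e-b)\le r_\star(w)$, and (6) completes the proof. ∎

## C The Matching Construction

For variables with atomless marginals and three independent draws,

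$$\rho_S(A,H)=3E[\operatorname{sgn}(A_1-A_2)\operatorname{sgn}(H_1-H_3)]. \tag{12}$$

Two such laws at total variation distance $\delta$ thus have Spearman correlations within $18\delta$ of each other.

*Proof of Theorem 3.* **Step 1: an ideal top group.** Choose $w_1\in(w_0,1)$ with $r_\star(w_1)>r_0$. Take the partition $\ell(n,y)$ with $1-S_n(y)=w_1$. It has at least two blocks of positive length. For uniform $u$, let $j(u)\ge1$ be the block index, counted from the left. Let $b$ be the block profile and $D=e-b$. Then $\langle e,b\rangle=w_1$.

The variable $D$ is symmetric on each block, and $U_D$ is an odd function of $D$. Hence

$$\langle U_D,b\rangle=0,\qquad\langle U_D,e\rangle=\Gamma(D)=r_\star(w_1).$$

(With an independent uniform $u'$, the chain $D\to u\to j(u)+u'$ is therefore the equality case stated in Section 6.)

For $\lambda>0$, put $A=D-\lambda b$. This variable is bounded and atomless. By (5),

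$$z_1:=\langle U_A,b\rangle=3E\big[\operatorname{sgn}\{D-D'-\lambda(b-b')\}\,(b-b')\big]<0.$$

The sign holds because, given the two blocks, $D-D'$ is symmetric with positive density near zero.

As $\lambda\to0$, dominated convergence in (5) gives $z_1\to0$ and $r_1:=\langle U_A,e\rangle\to r_\star(w_1)$. Fix $\lambda$ with $r_1>r_0$ and $-\eta/2<z_1<0$.

**Step 2: the population.** From here on, probabilities are unselected. Fix $0<\delta<\min\{1-q,\ \eta q,\ \eta/36\}$. Let $X=(Z,u,\xi)$ have independent coordinates, with $\xi$ uniform on $[-1,1]$. For large $M$, put

$$g_M(u)=Mj(u)+u/M,\qquad \bar g_M(A)=E[g_M(u)\mid A],$$

and define the model as follows.

| Type $Z$ | Probability | Signal $G$ | Score $F$ |
|---|---|---|---|
| 1 | $q$ | $g_M(u)$ | $A$ |
| 2 | $\delta$ | $\{(q+\delta)A-q\,\bar g_M(A)\}/\delta+\xi$ | $A$ |
| 3 | $1-q-\delta$ | $-M^2+M\xi$ | $-M^2+M\xi$ |

Set $Y=G+\varepsilon$, with $\varepsilon\perp X$ drawn from the given law. Both $F$ and $G$ are bounded and atomless, and $G=E[Y\mid X]$. All limits below are as $M\to\infty$.

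**Step 3: selected correlations.** On type 1, $G\ge M$. Since $\bar g_M\ge M$, the signal tends uniformly to $-\infty$ on the other two types. Thus $\{Y\ge M/2\}$ differs from $\{Z=1\}$ by an event of vanishing probability. The events $\{Y\ge M/2\}$ and $\mathcal T$ are nested, and both probabilities tend to $q$. Therefore

$$P(\mathcal T\,\triangle\,\{Z=1\})\to0.$$

By (12), we may compute the limiting correlations given $Z=1$. There $G$ is strictly increasing in $u$, so $r\to r_1$.

The comparison of two type-1 outcomes converges almost surely to the lexicographic comparison of their pairs $(j(u),\varepsilon)$. Given the first candidate's $u$, the limiting sign has mean $2b(u)$. Equation (12) then gives

$$w\to\langle e,b\rangle=w_1>w_0,\qquad W_T(F)\to\langle U_A,b\rangle=z_1<0.$$

**Step 4: standard metrics.** For large $M$, all type-3 scores lie below the range of $A$. On type 3 we have $G=F$. On the other types,

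$$E[G\mid A,\ Z\ne3]=\frac{q\,\bar g_M(A)+(q+\delta)A-q\,\bar g_M(A)}{q+\delta}=A.$$

Hence $E[Y\mid F]=F$.

Next, $E(Y-F)^2=O(M^2)$, while $\operatorname{Var}Y\ge\operatorname{Var}F$ and the latter has order $M^4$. So $R^2\to1$.

The predicted top $q$-fraction contains only types 1 and 2. Its precision is at least $1-\delta/q-o(1)$, which eventually exceeds $1-\eta$.

Finally, move the probability of type 2 to type 3. This changes overall Spearman by at most $18\delta$. In the limit of the modified model, score and outcome ranks agree on type 3, and type 1 occupies the top $q$-fraction of both rankings. Rank differences on type 1 are then $q$ times the within-type differences. The formula $1-\rho_S=6E(U_F-U_Y)^2$ gives the limit $1-q^3(1-z_1)$. In the original model, therefore,

$$\liminf\rho_S(F,Y)\ge1-q^3(1-z_1)-18\delta>1-q^3-\eta.$$

Every sufficiently large $M$ has all the required properties. ∎

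## D Transfer from Approximation Error

*Proof of Theorem 4.* **Step 1: one cut.** The density bound makes $u=U_G+\frac12$ uniform. Put $d=2L\Delta\le\frac12$. If $u-u'>d$, then $G-G'>2\Delta$, and (4) gives $F>F'$.

Fix $t\in(0,1)$. Given $u>t>u'$, the difference $u-u'$ is a sum of independent uniforms on $[0,1-t]$ and $[0,t]$. Its density is symmetric about $\frac12$ and non-decreasing on $[0,\frac12]$. Its distribution function is therefore convex on $[0,\frac12]$, with endpoint values $0$ and $\frac12$. It follows that

$$P(u-u'\le d\mid u>t>u')\le d.$$

By (5),

$$\begin{aligned}\langle U_F,\mathbf 1\{u>t\}\rangle&=6t(1-t)\,E[\operatorname{sgn}(F-F')\mid u>t>u']\\&\ge6t(1-t)(1-2d)\\&=(1-2d)\,\langle U_G,\mathbf 1\{u>t\}\rangle .\end{aligned}$$

**Step 2: combine the cuts.** By (SO), $B=c+\int\mathbf 1\{u>t\}\,\nu(dt)$ almost surely, for a constant $c$ and a finite nonnegative measure $\nu$ on $(0,1)$. Integrating Step 1 gives $\langle U_F,B\rangle\ge(1-2d)w\ge0$. Since $\|U_F\|\le1$, equation (7) proves the bound.

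**Step 3: sharpness.** Fix a small $\delta>0$ and put $\pi(g)=\exp\{-(1-\delta-g)_+/s\}$. Choose $s>0$ so that $\int_0^1dg/\pi(g)=1/q$. This is possible because the integral decreases continuously from $\infty$ to $1$ as $s$ increases.

Let $X=G$ have unselected density $q/\pi(g)$ on $[0,1]$. Let $Y=G+s(\zeta-1)$, where $\zeta$ is an independent standard exponential. For $c_q=1-\delta-s$, we have $P(Y\ge c_q\mid G=g)=\pi(g)$. So $P(\mathcal T)=q$, and the selected law of $G$ is uniform. We may take $L=1$.

By lack of memory, the selected excess $Y-c_q$ given $G=g$ has the law of $(g-1+\delta)_++s\zeta$. Hence $B$ is constant for $G\le1-\delta$ and strictly increasing above that level. Subtracting this constant gives a variable $\tilde B\ge0$ that is positive exactly when $G>1-\delta$.

Set $F=G+\theta$ for $G\le1-\delta$, and $F=G-\theta$ otherwise. Then $F$ has no ties, and (4) holds with $\Delta=\theta$. Uniformly on $\{G>1-\delta\}$,

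$$U_G=\tfrac12+O(\delta),\qquad U_F=\tfrac12-2\theta+O(\delta).$$

Thus $w>0$ and, as $\delta\to0$,

$$\frac{W_T(F)}w=\frac{E[U_F\tilde B]}{E[U_G\tilde B]}\to1-4\theta.\qquad∎$$

## E Limits of the Assumptions

### E.1 Features that reveal the noise magnitude

*Proof of Proposition 1.* Let $u$ be uniform on $[0,1]$ and let $\varepsilon$ be an independent standard logistic variable. Put $X=(u,|\varepsilon|)$, $G=\tau u$ and $Y=G+\varepsilon$, and let $\tau\downarrow0$. Symmetry gives $E[\varepsilon\mid X]=0$.

The logistic hazard rate is strictly increasing, so the selected law of $Y$ is strictly stochastically increasing in $G$. Hence (SO) holds and $w>0$.

The logistic log-density is 1-Lipschitz. The selected density of $(u,Y)$ is therefore within a factor $e^{\pm2\tau}$ of a product density. Consequently, the density $p$ of $(U_G,V)$ tends uniformly to $1$ on $[-\frac12,\frac12]^2$, and $w\to0$.

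Since $c_q\ge\log\{(1-q)/q\}>\tau$ for small $\tau$, we have $Y=G+|\varepsilon|$ on $\mathcal T$. So there is a score $F=f(X)$ that equals $U_G-\lambda V$ on $\mathcal T$, where $\lambda=\kappa w$. It has no ties. Uniformly for $|t|\le(1-\lambda)/2$, under the selected law,

$$P(F\le t)-\big(t+\tfrac12\big)=\int_{-1/2}^{1/2}\int_t^{t+\lambda v}p(x,v)\,dx\,dv=o(\lambda),$$

because the integral vanishes when $p\equiv1$.

The event $|F|>(1-\lambda)/2$ has probability at most $2\lambda$. On it $|U_F-F|=O(\lambda)$, because $|F-U_G|\le\lambda/2$ throughout $\mathcal T$. Therefore $\|U_F-(U_G-\lambda V)\|=o(\lambda)$. For small $\tau$, this gives

$$W_T(F)=w-\lambda+o(\lambda)<0,\qquad 1-r=\tfrac12\|U_F-U_G\|^2\sim\tfrac12\kappa^2w^2.\qquad∎$$

### E.2 Non-decreasing scale

*Proof of Proposition 2.* Fix $0<\delta<\min(\theta,1)$ and let $M$ be large. With probability $q$, let $G$ be uniform on $[0,1]$, and otherwise let $G=-3M$. Put $X=G$ and $Y=G+s(G)\varepsilon$, where $\varepsilon$ is independent and uniform on $[-1,1]$. Take $s(g)=1/M$ for $g\le\delta$ and $s(g)=M$ for $g>\delta$. Then $\mathcal T=\{G\ge0\}$ almost surely, and we may take $L=1$.

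Let $F=\delta-G$ for $G\in[0,\delta]$, and $F=G$ elsewhere. Then (4) holds with $\Delta=\delta$.

As $M\to\infty$, $K(g,h)\to1$ if $0\le h<g\le\delta$, and $K(g,h)\to\frac12$ for every other selected pair $g>h$. Hence $B\to(G-\delta/2)\mathbf 1\{G\le\delta\}$. By (7) and dominated convergence,

$$W_T(F)\to12\int_0^\delta\big(\delta-g-\tfrac12\big)\big(g-\tfrac\delta2\big)\,dg=-\delta^3<0.\qquad∎$$
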